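# COMPOSITION OF SUBMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Cunningham's decomposition splits a non-separable submodular function, along a partition of minimum connectivity, into two smaller functions. In general these do not determine the original, and we ask which rules put them together again. With the minimum connectivity scaled to 1, the rules that are associative and commute with the shrinking of sets form exactly a one-parameter family, indexed by $q\in[1,\infty]$ and given by Frank copulas. The rule $q=\infty$ is the polymatroid 2-sum, the rule $q=1$ is the only one preserving networks, and the others are governed by the $q$-state Potts model. The same classification holds for symmetric functions. We also characterize the decompositions that determine their function, and the trees of functions that occur as standard decompositions.

## 1. Introduction

In this paper a *function* is a real-valued submodular set function $f$ with $f(\emptyset)=0$, defined on the subsets of a finite *domain* $E=E(f)$. We write $\bar A$ for $E\setminus A$ and $A+e$ for $A\cup\{e\}$, and "increasing" is meant in the weak sense. The *connectivity function*
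$$c_f(A)=f(A)+f(\bar A)-f(E)$$
is symmetric and submodular. Its minimum over $\emptyset\subset A\subset E$ is denoted by $\bar c$, and $f$ is *non-separable* if $\bar c>0$. We use the three families of examples in Cunningham [2].

**Example 1.** *(Network functions.)* Given a loopless graph on the vertex set $E$ with non-negative edge weights, $f(A)$ is the weight of the edges meeting $A$. Here $c_f$ is the cut function.

**Example 2.** *(Hypergraph functions.)* Given a hypergraph with edge set $E$ and positive vertex weights, $f(A)$ is the weight of the vertices covered by $A$. Network functions are a special case. Graphs with unit vertex weights give the *graph functions*.

**Example 3.** *(Matroid functions.)* These are the rank functions of matroids on $E$.

Cunningham [2], building on [3] and [5], proved that every non-separable function has a canonical decomposition into a tree of smaller functions. For symmetric functions it can now be found in cubic time [14]. He also remarked that the two pieces of a split need not determine the function. Thus his decomposition, unlike that of matroids, comes without a composition. We ask whether it has a natural one, and if so, how many.

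One general way of gluing is known: the parallel connection and 2-sum of polymatroids, due to Matúš [9] and Hall [7] (see [11, Section 4], and the "splicing" of Lovász [8]). It turns out to be one end of a continuum of compositions, and we show that there are no others. The couplings of Bérczi et al. [1] also borrow from probability, but they live on the product of two domains and solve a different problem.

The rest of this section fixes terminology and gives elementary bounds. Section 2 states the main results, Section 3 applies them to the examples, and Section 4 treats symmetric functions. The main proofs are in Section 5, and Section 6 concerns evaluation.

For $\emptyset\subset S\subset E$, *shrinking* $S$ to a new element $s$ gives the function $f\cdot S$ on $\bar S+s$ defined by
$$(f\cdot S)(X)=f(X),\qquad (f\cdot S)(X+s)=f(X\cup S)+f(\bar S)-f(E)\qquad(X\subseteq\bar S).\tag{1}$$
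Its connectivity function is $c_f$ with $S$ treated as one element. A *split* of a non-separable $f$ is a partition $\{E_1,E_2\}$ of $E$ with $|E_1|,|E_2|\ge2$ and $c_f(E_1)=\bar c$. It yields the pieces $f_1=f\cdot E_2$ and $f_2=f\cdot E_1$, whose new elements get a common name $e$, the *marker*. A *decomposition* of $f$ is a set of functions obtained from $\{f\}$ by repeatedly replacing a member by its two pieces. Splitting preserves $\bar c$ and commutes with scaling, so we work in the class $\mathcal F$ of functions with $\bar c=1$.

Call $e$ a *terminal* of $f\in\mathcal F$ if $f(e)=1$ and $f(E-e)=f(E)$. Shrinking a set that avoids $e$ does not affect these two equations. A *system* is a finite set $D\subset\mathcal F$ of functions, each with at least three elements, such that:

- every element lies in at most two domains;
- an element lying in two domains (a *marker*) is a terminal of both functions;
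- the graph with the members of $D$ as vertices and the markers as edges is a tree.

Every decomposition of a function in $\mathcal F$ with at least three elements is a system. A *composite* of a system $D$ is a function having $D$ as a decomposition. A system with two members is a *pair*.

The *profile* of a terminal $e$ of $f$ is
$$a(A)=f(A)+1-f(A+e)\qquad(A\subseteq E-e).$$
It is increasing, with $a(\emptyset)=0$ and $a(E-e)=1$. We call $e$ *sharp* if its profile takes only the values 0 and 1.

In a network, $a(A)$ is the weight of the edges between $e$ and $A$. We shall need the *fan* with weights $w_1,w_2,w_3\ge0$, where $\sum w_i\le1$. This network has edges $ex_i$ of weight $w_i$, an edge $ez$ of weight $1-\sum w_i$, and edges $x_iz$ of weight 1. Its function lies in $\mathcal F$ and has $e$ as a terminal.

For a pair $\{f_1,f_2\}$ we always write $E_1+e$ and $E_2+e$ for the domains, and $a$ and $b$ for the two profiles of $e$. A set function $f$ on $E=E_1\cup E_2$ is then described by
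$$K(A,B)=f_1(A)+f_2(B)-f(A\cup B)\qquad(A\subseteq E_1,\ B\subseteq E_2).$$

**Proposition 4.** *The set function $f$ is a composite of the pair $\{f_1,f_2\}$ if and only if it is submodular and*
$$K(A,\emptyset)=K(\emptyset,B)=0,\qquad K(A,E_2)=a(A),\qquad K(E_1,B)=b(B).\tag{2}$$
*In that case, for $A\subseteq A'$, the difference $K(A',B)-K(A,B)$ is increasing in $B$. Consequently*
$$0\le K(A',B)-K(A,B)\le a(A')-a(A),\tag{3}$$
$$\max(0,\,a(A)+b(B)-1)\le K(A,B)\le\min(a(A),b(B)).\tag{4}$$

**Proof.** Substitution in (1) shows that (2) is equivalent to $f_1=f\cdot E_2$ and $f_2=f\cdot E_1$. Suppose that this holds and $f$ is submodular. Then $c_f(E_1)=1$, and $c_f(X)\ge1$ whenever $X$ or $\bar X$ is a non-empty subset of $E_1$ or of $E_2$. For any other $X$ with $\emptyset\subset X\subset E$, both $X\cap E_1$ and $X\cup E_1$ are of this kind, so
$$c_f(X)\ge c_f(X\cap E_1)+c_f(X\cup E_1)-c_f(E_1)\ge1.$$
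Hence $\{E_1,E_2\}$ is a split. The monotonicity in $B$ follows from the submodularity of $f$, and comparing with $B=\emptyset$ and $B=E_2$ gives (3). Taking $A=\emptyset$ or $A'=E_1$ in (3) gives (4). ∎

If $e$ is sharp in $f_1$ or in $f_2$, the bounds in (4) coincide, so there is at most one composite. Otherwise there can be many.

**Example 5.** Let $f_1,f_2$ come from triangles on $\{x_1,x_2,e\}$ and $\{y_1,y_2,e\}$ with all edge weights $\frac12$. A composite has value 1 on singletons, $\frac32$ on $E_1$ and $E_2$, and 2 on sets with three or four elements. The four numbers $K(x_i,y_j)$ can be chosen freely in $[0,\frac12]$, so the composites form a four-dimensional cube. Its vertices include two quadrilaterals and, up to scale, Tardos's exceptional function from [2, Theorem 9(b)].

## 2. Composition theorems

A *composition law* assigns to each (unordered) pair a composite $f_1*f_2$, which does not depend on the name of the marker. The law is *natural* if
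$$(f_1\cdot S)*f_2=(f_1*f_2)\cdot S\qquad\text{whenever }\emptyset\subset S\subset E_1 .$$
It is *associative* if $(f_1*f_2)*f_3=f_1*(f_2*f_3)$ for every three-member system in which $f_2$ contains both markers. Both conditions mirror properties of decomposition, which commutes with shrinking and does not depend on the order of the splits. Under an associative law consecutive gluing steps commute, so every system $D$ has a well-defined composite $*D$.

A *copula* [10] is a map $C:[0,1]^2\to[0,1]$ such that $C(a,0)=C(0,a)=0$, $C(a,1)=C(1,a)=a$, and $C(a',b)-C(a,b)$ is increasing in $b$ whenever $a\le a'$. A copula is increasing and 1-Lipschitz in each variable. We call it *admissible* if it is symmetric and is convex in each variable separately.

**Theorem 6.** *The natural composition laws on $\mathcal F$ are precisely the laws*
$$(f_1*f_2)(A\cup B)=f_1(A)+f_2(B)-C\big(a(A),b(B)\big),\tag{5}$$
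*where $C$ is an admissible copula.*

Associativity reduces this infinite-dimensional family to a curve. Put
$$C_q(a,b)=\log_q\Big(1+\frac{(q^a-1)(q^b-1)}{q-1}\Big)\qquad(1<q<\infty).\tag{6}$$
The limits at the two ends are $C_1(a,b)=ab$ and $C_\infty(a,b)=\max(0,a+b-1)$. Let $*_q$ be given by (5) with $C=C_q$. The following is our main result.

**Theorem 7.** *The natural associative composition laws on $\mathcal F$ are precisely the laws $*_q$ with $1\le q\le\infty$, and these are distinct.*

The copulas (6) are due to Frank [4], who found them by asking when both $C(a,b)$ and $a+b-C(a,b)$ are associative. We arrive at a related functional equation, and convexity lets us solve it directly. In spirit, Theorem 7 resembles Speicher's classification of universal products in non-commutative probability [13].

The law $*_\infty$ is the known 2-sum:
$$(f_1*_\infty f_2)(A\cup B)=\min\big(f_1(A)+f_2(B),\ f_1(A+e)+f_2(B+e)-1\big).\tag{7}$$
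By (4) it gives the largest composite of a pair. Convexity forces $C(a,b)\le ab$, so $*_1$ is the smallest natural law. In Example 5 the laws $*_q$ trace out half of a main diagonal of the cube.

We next determine when a decomposition loses nothing. Two terminals $e,e'$ of $h$ *interact* if
$$h(X+e)+h(X+e')>h(X)+h(X+e+e')$$
for some $X$ containing neither. A path $h_0,e_1,h_1,\dots,e_k,h_k$ in the tree of a system, with $k\ge1$, is *ambiguous* if $e_1$ is not sharp in $h_0$, $e_k$ is not sharp in $h_k$, and $e_i$ interacts with $e_{i+1}$ in $h_i$ for $0<i<k$.

**Theorem 8.** *Every system $D$ has a largest composite, namely $*_\infty D$. The following are equivalent:*

(i) *$D$ has exactly one composite;*

(ii) $*_1D=*_\infty D$;

(iii) *$D$ has no ambiguous path.*

Finally we prove a converse to Cunningham's uniqueness theorem. A function is *prime* if it has no split. A function with $|E|\ge4$ is *brittle* if all partitions into two sets of size at least two are splits. It is *semi-brittle* if, for some cyclic order of $E$, the splits are exactly those of these partitions whose parts are intervals.

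By [2, Theorem 8], each $f\in\mathcal F$ has a unique decomposition (up to the names of markers) into functions of these three kinds that is not a strict refinement of another such decomposition. This is its *standard decomposition*.

Let $r_1(X)=\min(|X|,1)$ and $r_2(X)=\min(|X|,|E|-1)$. We call $r_1+m$ a *bond* and $r_2+m$ a *circuit*, where $m$ is any modular function.

**Theorem 9.** *Let $D$ be a system of prime, brittle and semi-brittle functions. Then $D$ is the standard decomposition of some function if and only if no marker joins two bonds or two circuits. In that case $D$ is the standard decomposition of $*_qD$ for every $q\in[1,\infty]$.*

## 3. Applications

Each end of the family in Theorem 7 is singled out by the examples, even without associativity.

**Theorem 10.** *The law $*_1$ takes pairs of hypergraph functions to hypergraph functions, and pairs of network functions to network functions. No other natural law takes all pairs of network functions to hypergraph functions.*

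**Proof.** Let $V_i$ be the vertex set of the edge $e$ in the $i$-th hypergraph; it has weight 1. Delete $e$ and replace $V_1\cup V_2$ by $V_1\times V_2$. Give $(u,v)$ the product of the weights of $u$ and $v$, and put it in every edge that contained $u$ or $v$. Then $A\cup B$ covers a part of $V_1\times V_2$ of weight $a(A)+b(B)-a(A)b(B)$, so the new hypergraph represents $f_1*_1f_2$. For networks, the construction joins each neighbour of $e$ on one side to each neighbour of $e$ on the other, and the result is again a network.

Conversely, if the composite is a hypergraph function, then $K(A,B)$ is the weight of the vertices covered by both $A$ and $B$. This is subadditive in $A$. Applying this to fans gives $C(s+t,b)\le C(s,b)+C(t,b)$, and convexity gives the reverse inequality. So $C(\cdot,b)$ is linear, and $C=C_1$. ∎

**Theorem 11.** *Let $k$ be a positive integer. A natural law preserves the property of having all values in $\frac1k\mathbb Z$ if and only if it agrees with $*_\infty$ on all pairs having this property.*

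**Proof.** Sufficiency follows from (7). For necessity, fans show that $C(i/k,j/k)\in\frac1k\mathbb Z$. As $i$ runs from 0 to $k$, the increments of this expression are therefore $0$ or $1/k$. They are increasing and sum to $j/k$, so $C(i/k,j/k)=\max(0,i+j-k)/k$. ∎

The intermediate laws also have a familiar meaning. For $1<q<\infty$ put
$$P_0=q^{-f_1(A)},\quad P_1=q^{-f_1(A+e)},\quad R_0=q^{-f_2(B)},\quad R_1=q^{-f_2(B+e)}.$$
Since $P_0\,q^{a(A)}=qP_1$, the definition of $f=f_1*_qf_2$ can be rewritten as
$$q^{-f(A\cup B)}=P_0R_0+\frac{(qP_1-P_0)(qR_1-R_0)}{q-1}.\tag{8}$$
Consider the Potts partition function $Z_f=\sum_Xq^{-f(X)}\prod_{j\in X}v_j$, and write $Z_{f_i}=Z_i'+v_eZ_i''$. Then (8) says that
$$Z_f=Z_1'Z_2'+\frac{(qZ_1''-Z_1')(qZ_2''-Z_2')}{q-1}.$$
For matroids this is the classical 2-sum formula for the multivariate Tutte polynomial (see [12]). For an arbitrary pair and a given $q$, exactly one composite obeys the formula, namely $f_1*_qf_2$.

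In a matroid function every terminal is sharp. Theorem 8 therefore recovers the fact that a matroid is determined by its decomposition, and all the laws agree on matroids.

Now take half the graph function of a 2-connected graph. The members of any decomposition again come from non-separable graphs [2]. In a member with two vertices, all edges are sharp and any two interact. In any other member no edge is sharp. By Theorem 8, the decomposition determines the function exactly when at most one member has more than two vertices.

## 4. Symmetric submodular functions

In the symmetric theory of Fujishige [5] and [2, Section 4], one works with symmetric functions $g$, which we scale so that $\min\{g(A):\emptyset\subset A\subset E\}=1$. Shrinking is replaced by *merging*, in which a set is simply treated as one element. A marker is only required to have value 1 in both of its functions. Pairs, composites, and natural and associative laws are then defined as before.

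Such a law is defined on fewer pairs than a law on $\mathcal F$, but it must produce symmetric functions. So Theorem 7 does not apply directly. Nevertheless the answer is the same.

**Theorem 12.** *The natural associative composition laws for symmetric functions are precisely*
$$(g_1\star_qg_2)(A\cup B)=g_1(A)+g_2(B)-2C_q\big(a(A),b(B)\big)\qquad(1\le q\le\infty),$$
*where $a(A)=\frac12\big(1+g_1(A)-g_1(A+e)\big)$ and $b$ is defined likewise from $g_2$.*

**Proof.** Call $f$ *balanced* if $f-\frac12c_f$ is modular. This property is preserved by non-negative combinations and by shrinking. Every symmetric system consists of the connectivity functions of a balanced system, as one sees by taking $f(X)=\frac12(g(X)+|X|)$.

Let $\{f_1,f_2\}$ be a balanced pair, with $g_i=c_{f_i}$ and $m_i=f_i-\frac12g_i$. Then $m_i(e)=\frac12$. So the profiles of $e$ are the functions $a,b$ of the theorem, and $a(E_1\setminus A)=1-a(A)$. Let $m$ be the modular function on $E_1\cup E_2$ that agrees with $m_i$ on $E_i$. By (1), the map $g\mapsto\frac12g+m$ is a bijection from the symmetric composites of $\{g_1,g_2\}$ to the balanced composites of $\{f_1,f_2\}$.

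A natural associative law for symmetric functions thus induces one for balanced functions. Lemmas 14–16 below remain valid for laws on balanced functions, as we verify after Lemma 16. By Lemma 17 the induced law is some $*_q$, and the given law is $\star_q$.

Conversely, direct calculation gives the known identity
$$C_q(a,b)=a+b-1+C_q(1-a,1-b).$$
We also have $g_1(E_1\setminus A)=g_1(A)+1-2a(A)$, and likewise for $g_2$. Together these show that $g_1\star_qg_2$ is symmetric. Since $f_1*_qf_2=\frac12(g_1\star_qg_2)+m$, the remaining properties of $\star_q$ follow from those of $*_q$. ∎

## 5. Proofs

We begin by restating naturality. Let $f$ be a composite of $\{f_1,f_2\}$ and let $\emptyset\subset S\subset E_1$. Shrinking $S$ in $f$ and in $f_1$ involves the same additive constant, because
$$f(E)-f(E\setminus S)=f_1(E_1+e)-f_1\big((E_1\setminus S)+e\big).$$
Hence a law is natural if and only if *replacing $f_1$ by $f_1\cdot S$ leaves $K$ unchanged, when the new element is read as the set $S$.* The profile $a$ is unchanged in the same sense.

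**Lemma 13.** *If $C$ is admissible, then (5) is a natural composition law.*

**Proof.** Let $f$ be defined by (5). Condition (2) is clear, and naturality follows from the preceding remark. It remains to show that
$$\Delta=f(X+i)+f(X+j)-f(X)-f(X+i+j)\ge0$$
for $X=A\cup B$ and distinct $i,j\notin X$. If $i\in E_1$ and $j\in E_2$, this is the monotonicity condition in the definition of a copula.

By symmetry we may now assume that $i,j\in E_1$. Let $a_0,a_1,a_2,a_3$ be the values of $a$ at $A$, $A+i$, $A+j$, $A+i+j$, and put
$$d=f_1(A+i)+f_1(A+j)-f_1(A)-f_1(A+i+j)\ge0.$$
The corresponding expression with $A+e$ in place of $A$ is also non-negative, and this says that $a_1+a_2-a_0\le a_3+d$.

Extend $\varphi=C(\cdot,b(B))$ to $[0,\infty)$ with slope 1 beyond 1. Then $\varphi$ is convex, increasing and 1-Lipschitz. As $a_1,a_2\ge a_0$,
$$\varphi(a_1)+\varphi(a_2)-\varphi(a_0)\le\varphi(a_1+a_2-a_0)\le\varphi(a_3)+d.$$
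This is the inequality $\Delta\ge0$. ∎

**Lemma 14.** *For every natural law there is a symmetric map $C$ on $[0,1]^2$ such that (5) holds for all pairs.*

**Proof.** Fix $f_2$ and $B$. We show that $K(A,B)$ depends on $f_1$ and $A$ only through $a(A)$. By (4) we may assume that $0<a(A)<1$. Define the *type* of $A$ to be
$$(\alpha,\beta,\gamma)=\big(a(A),\ a(E_1\setminus A),\ c_{f_1}(A)\big).$$
Shrink $A$ to $x$ and $E_1\setminus A$ to $z$, obtaining a function $k$ on $\{x,z,e\}$. All sets with at least two elements have the same value $N$ under $k$. Therefore
$$k(e)=1,\qquad k(x)=\gamma,\qquad N=\gamma+1-\alpha,\qquad k(z)=N-1+\beta.$$
So the type determines $k$, and by naturality $K(A,B)=\kappa(\alpha,\beta,\gamma)$ for some map $\kappa$ on the types that occur.

Suppose that $h\in\mathcal F$ has domain $\{x,y,z,e\}$, that $e$ is a terminal, and that its profile is equal at $\{x\}$ and $\{x,y\}$. By (3), $\kappa$ has the same value on the types of these two sets. We use this observation twice.

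*Step 1.* For $\lambda\ge1$, let $h(X)=k(X-y)+\lambda\nu(X)$, where $\nu$ is the network function of a single edge $xy$ of weight 1. Then $h\in\mathcal F$, and $e$ is a terminal. The set $\{x,y\}$ has type $(\alpha,\beta,\gamma)$, and $\{x\}$ has type $(\alpha,\beta,\gamma+\lambda)$. Since $\lambda\geq1$ is arbitrary, $\kappa$ does not depend on $\gamma$.

*Step 2.* Define an increasing set function $\pi$ on $\{x,y,z\}$ by
$$\pi(\emptyset)=\pi(y)=0,\qquad \pi(x)=\pi(\{x,y\})=\alpha,\qquad \pi(z)=\beta,$$
and $\pi=1$ on the other three sets. Now let $\nu$ be the network function of the triangle $xyz$ with unit weights, and put
$$h(X)=\nu(X),\qquad h(X+e)=\nu(X)+1-\pi(X)\qquad(X\subseteq\{x,y,z\}).$$
The local submodular inequalities for $e$ and another element hold because $\pi$ is increasing. The others hold because $\nu$ has slack 1 in each of them, while $-\pi$ has slack at least $-1$.

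We have $c_h(e)=1$, and every other non-trivial partition has connectivity at least 2. So $h\in\mathcal F$, and $e$ is a terminal with profile $\pi$. The types of $\{x,y\}$ and $\{x\}$ begin with $(\alpha,\beta)$ and $(\alpha,1)$ respectively. Hence $\kappa$ does not depend on $\beta$.

The same argument applies to $f_2$ and $B$. Changing one member of the pair at a time, we conclude that $K(A,B)=C(a(A),b(B))$ for a single map $C$. Fans realize all profile values, so $C$ is defined on the whole square. It is symmetric because pairs are unordered. ∎

**Lemma 15.** *The map $C$ of Lemma 14 is an admissible copula.*

**Proof.** Apply Proposition 4 to two fans, using the sets $\{x_1\}\subset\{x_1,x_2\}$ in each. This shows that $C$ is a copula, and in particular that it is continuous.

Now let $f_1$ be the fan with weights $s,t,t$, and let $B$ have an arbitrary profile value $b$ in a second fan. The function $f_1$ is modular on the subsets of $\{x_1,x_2,x_3\}$. So the submodular inequality for $B\cup\{x_1,x_2\}$ and $B\cup\{x_1,x_3\}$ in the composite reads
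$$2C(s+t,b)\le C(s,b)+C(s+2t,b).$$
Thus $C(\cdot,b)$ is convex. ∎

Lemmas 13–15 prove Theorem 6. We turn to associativity.

**Lemma 16.** *If the natural law with copula $C$ is associative, then*
$$C\big(a,\,u+C(t,b)\big)-C(a,u)=C\big(C(a,u+t)-C(a,u),\ b\big)\tag{9}$$
*for all $a,b\in[0,1]$ and all $u,t\ge0$ with $u+t\le1$.*

**Proof.** On $\{e,e',x,z\}$ let $h(X)=t\min(|X|,2)+\nu(X)$. Here $\nu$ is the network function with edges $ex$, $ez$, $e'z$, $xz$ of respective weights $u$, $1-t-u$, $1-t$, $1$.

We have $c_h(e)=c_h(e')=1$ and $c_h(\{e,e'\})=2$, and every other non-trivial partition separates $x$ from $z$. So $h\in\mathcal F$, and $e,e'$ are terminals. The profile of $e$ is $u$ at $\{x\}$ and $u+t$ at $\{x,e'\}$. The profile of $e'$ is $0$ at $\{x\}$ and $t$ at $\{x,e\}$.

Attach a fan $f_1$ at $e$ and a fan $f_3$ at $e'$, containing sets $A$ and $B$ with profile values $a$ and $b$. We compute in two ways the amount by which the composite at $A\cup B+x$ falls short of $f_1(A)+h(x)+f_3(B)$.

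In $f_1*h$, the profile of $e'$ at $A+x$ is $d=C(a,u+t)-C(a,u)$. So for $(f_1*h)*f_3$ the shortfall is $C(a,u)+C(d,b)$.

In $h*f_3$, the value at $B+x$ is $h(x)+f_3(B)$, and the profile of $e$ there is $u+C(t,b)$. So for $f_1*(h*f_3)$ the shortfall is $C(a,u+C(t,b))$. Equating the two gives (9). ∎

We can now supply the verification needed for Theorem 12. Network functions are balanced, and so is $\min(|X|,2)$ on four elements. Thus, when the given pair is balanced, all functions constructed in Lemmas 14–16 are balanced, except in Step 2 of Lemma 14. That step is then unnecessary, because $\beta=1-\alpha$.

**Lemma 17.** *An admissible copula satisfying (9) equals $C_q$ for some $q\in[1,\infty]$.*

**Proof.** By convexity the limit
$$\chi(x)=\lim_{\varepsilon\downarrow0}\frac{x-C(x,1-\varepsilon)}{\varepsilon}$$
exists, with $\chi(0)=0$ and $x\le\chi(x)\le1$. Each of these quotients is increasing and concave in $x$, so $\chi$ is too. Therefore $\chi$ is continuous on $(0,1]$ and locally Lipschitz on $(0,1)$, and it is differentiable outside a countable set.

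Write $\psi_a(x)=C(a,x)$, and let $\psi_a'$ be its left derivative. In (9) take $u=y$, $t=x-y$ and $b=1-\varepsilon$. Comparing the terms of first order in $\varepsilon$ gives
$$\chi\big(\psi_a(x)-\psi_a(y)\big)=\psi_a'(x)\,\chi(x-y)\qquad(0\le y<x\le1).\tag{10}$$
Eliminating $\psi_a'(x)$ by means of the case $y=0$, we obtain
$$\chi\big(\psi_a(x)-\psi_a(y)\big)\,\chi(x)=\chi\big(\psi_a(x)\big)\,\chi(x-y).$$

Now let $x=s+y<1$ with $s,y>0$, where $\chi$ is differentiable at $s$ and at $x$. Take $a=1-\varepsilon$. By the symmetry of $C$ we have $\psi_a(x)=x-\varepsilon\chi(x)+o(\varepsilon)$, and similarly at $y$. The first-order terms give
$$\chi'(s)\big(\chi(s+y)-\chi(y)\big)=\chi'(s+y)\,\chi(s).$$
For fixed $y$, the locally Lipschitz map $s\mapsto(\chi(s+y)-\chi(y))/\chi(s)$ thus has derivative zero almost everywhere on $(0,1-y)$. It is therefore a constant $\lambda(y)\ge0$, and
$$\chi(s+y)=\chi(y)+\lambda(y)\chi(s)\qquad(s,y>0,\ s+y<1).$$

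Exchanging $s$ and $y$ shows that $(1-\lambda(y))/\chi(y)=(1-\lambda(s))/\chi(s)$. Any two values of $y$ can be compared with the same small $s$, so $\lambda=1-\theta\chi$ on $(0,1)$ for a constant $\theta$. Concavity makes $\chi$ subadditive, so $\theta\ge0$.

If $\theta=0$, then $\chi$ is additive. If $\theta>0$, then $\lambda$ is continuous, takes values in $[0,1)$, and satisfies $\lambda(s+y)=\lambda(s)\lambda(y)$. Hence either $\lambda(y)=q^{-y}$ with $q>1$, or $\lambda=0$. As $\chi(1)=1$, there are three possibilities on $(0,1]$:
$$\chi(x)=x,\qquad \chi(x)=\frac{1-q^{-x}}{1-q^{-1}},\qquad \chi(x)=1.$$

In these cases let $\phi(x)$ be $x$, $q^x-1$ and $\exp x$, respectively. Then $\phi'/\phi$ is a constant multiple of $1/\chi$. Fix $a>0$, and let $x_0<1$ be the largest zero of $\psi_a$. By (10) with $y=0$, the locally Lipschitz map $\log\phi(\psi_a(x))-\log\phi(x)$ has derivative zero almost everywhere on $(x_0,1]$. Since $\psi_a(1)=a$, continuity gives
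$$\phi(\psi_a(x))\,\phi(1)=\phi(a)\,\phi(x)\qquad(x_0\le x\le1).$$
In the first two cases, putting $x=x_0$ shows that $x_0=0$, and we obtain $C_1$ and $C_q$. In the third case $\psi_a(x)=a+x-1$ on $[x_0,1]$, and we obtain $C_\infty$. ∎

**Proof of Theorem 7.** Necessity follows from Theorem 6 and Lemmas 16 and 17. For the converse, first let $1<q<\infty$ and put $p=(q^b-1)/(q-1)$. The derivative
$$\frac{\partial C_q}{\partial a}=\frac{pq^a}{1-p+pq^a}\tag{11}$$
is increasing in both $a$ and $b$. Hence $C_q$ is admissible.

The right side of (8) has the form $\sum_{i,j}Q_{ij}P_iR_j$, where the symmetric $2\times2$ matrix $Q$ depends only on $q$. In a three-member system, both bracketings therefore express $q^{-f}$ as the same multilinear sum, with one factor $Q$ for each marker. So $*_q$ is associative.

The copulas $C_q$ are 1-Lipschitz in each variable, so they converge uniformly as $q\to1$ and as $q\to\infty$. Admissibility and associativity pass to these limits. Finally, the laws are distinct, because $C_q$ has $\chi(\frac12)=1/(1+q^{-1/2})$. ∎

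For the remaining theorems we use properties F3 and F4 of [2, Theorem 16]. The first says that if $\{E_1,E_2\}$ is a split of $f$, then a set $A\subset E_1$ is a side of a split of $f$ exactly when it is a side of a split of $f\cdot E_2$. The second says that performing two nested splits in either order gives the same three functions.

**Lemma 18.** *The markers of a decomposition of $f$ can be introduced in any order. Each member $h$ is obtained from $f$ by shrinking, for each marker of $h$, the set of elements of $E(f)$ lying beyond that marker in the tree.*

**Proof.** By F3 and F4, consecutive splitting steps can be interchanged. For the second assertion, introduce the markers of $h$ first. ∎

Deleting a marker from the tree of $D$ leaves two systems $D_1,D_2$, the *branches* at that marker. By Lemma 18, the composites of $D$ are exactly the composites of the pairs $\{F_1,F_2\}$ in which $F_i$ is a composite of $D_i$.

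Let $D$ be a system, and let $e$ be a terminal of $h\in D$ that is not a marker of $D$. For each marker $e_i$ of $h$, let $D_i$ be the branch at $e_i$ that does not contain $h$. Recursively, call $(D,e)$ *blurred* if $e$ is not sharp in $h$, or if some $e_i$ interacts with $e$ in $h$ and $(D_i,e_i)$ is blurred. Unwinding this definition, a system has an ambiguous path if and only if both branches at some marker are blurred.

**Lemma 19.** *If $(D,e)$ is not blurred, then $e$ is sharp in every composite of $D$. If $(D,e)$ is blurred, then $e$ is not sharp in $*_1D$.*

**Proof.** We use induction on $|D|$. Let $F$ be a composite of $D$, let $a_F$ be the profile of $e$ in $F$, and let $S_i\subset E(F)$ be the set beyond $e_i$. By Lemma 18, on sets that contain or avoid each $S_i$, the profile $a_F$ agrees with the profile of $e$ in $h$.

Suppose that $(D,e)$ is not blurred, and let $X\subseteq E(F)-e$. Consider an index $i$ for which $(D_i,e_i)$ is not blurred, and split $F$ along $S_i$. By induction $e_i$ is sharp in the piece containing $S_i$. So, by (4), $K(\cdot,X\cap S_i)$ equals $K(\cdot,\emptyset)$ or $K(\cdot,S_i)$. We can therefore replace $X\cap S_i$ by $\emptyset$ or by $S_i$ without changing $a_F(X)$. Do this for all such $i$.

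None of the remaining markers $e_i$ interacts with $e$. Let $X^-$ and $X^+$ be obtained from $X$ by removing, respectively adding, all the remaining sets $S_i$. Then $a_F(X^-)$ and $a_F(X^+)$ are values of the profile of $e$ in $h$. They are equal, and they lie in $\{0,1\}$. Since $a_F$ is increasing, $a_F(X)\in\{0,1\}$.

Now suppose that $(D,e)$ is blurred and $F=*_1D$. If $e$ is not sharp in $h$, we are done. Otherwise choose $e_i$ interacting with $e$ such that $(D_i,e_i)$ is blurred. Write $F=F'*_1F_i$ with $F_i=*_1D_i$. By induction, $e_i$ has a profile value $b\in(0,1)$ at some set $B$ in $F_i$. By (5),
$$a_F(A\cup B)=(1-b)\,a_{F'}(A)+b\,a_{F'}(A+e_i).$$
As $h$ is obtained from $F'$ by shrinking, there is a set $A$ with $a_{F'}(A)<a_{F'}(A+e_i)$. For this $A$ we have $0<a_F(A\cup B)<1$. ∎

**Proof of Theorem 8.** The right side of (7) is increasing in $f_1$ and $f_2$. So (4) and induction on $|D|$ show that $*_\infty D$ is the largest composite. Clearly (i) implies (ii).

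Suppose that (iii) holds and $|D|>1$, and choose a marker $e$. By induction its two branches have unique composites $F_1$ and $F_2$. One of the branches is not blurred, so $e$ is sharp in $F_1$ or in $F_2$ by Lemma 19. Now (4) gives (i).

Suppose that (iii) fails. Choose a marker whose branches $D_1,D_2$ are both blurred, and put $F_i=*_1D_i$. By Lemma 19 there are sets $A,B$ with profile values $a,b\in(0,1)$. Since $ab>\max(0,a+b-1)$,
$$(*_1D)(A\cup B)<(F_1*_\infty F_2)(A\cup B)\le(*_\infty D)(A\cup B).$$
So (ii) fails. ∎

**Proof of Theorem 9.** Suppose that a marker $e$ joins two bonds or two circuits, and let $f$ be any composite of $D$. Introduce $e$ last. As $e$ is sharp, the function split at this last step is the unique composite of the two members. By (1) it is a bond or a circuit with at least four elements, and so it is brittle. Hence $D$ is not the standard decomposition of $f$.

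Conversely, suppose that $D$ is not the standard decomposition of $f=*_qD$. Then some subsystem of $D$ with at least two members is a decomposition of a brittle or semi-brittle member of a coarser decomposition of $f$. Choose adjacent members $h_1,h_2$ of this subsystem, and introduce their marker last. By F3, the function $h$ that is then split is brittle or semi-brittle. Replacing $h_1,h_2$ in $D$ by either $h$ or $h_1*_qh_2$ gives a decomposition of $f$. So $h=h_1*_qh_2$ by Lemma 18.

We now apply [2, Theorem 9]. It states that
$$h=\alpha_1r_1+\alpha_2r_2+\alpha_3r_3+\alpha_4r_4+m,$$
with all $\alpha_i\ge0$ and $m$ modular. Here $r_3$ is the graph function of a polygon on $E(h)$. The last function $r_4$ occurs only for four elements, which we label $0,1,2,3$ in the cyclic order of the polygon. It is 2 on singletons, 3 on two-element sets other than $\{0,2\}$, and 4 on all other non-empty sets.

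Let $\{E_1,E_2\}$ be the split of $h$ that gives $h_1,h_2$. Its sides are intervals of the polygon if $\alpha_3+\alpha_4>0$, and otherwise we may choose the polygon so that they are. Take $x\in E_1$ and $y\in E_2$ adjacent in the cyclic order. Evaluating each $r_i$ gives
$$K(x,y)=a(x)=b(y)=\alpha_1+\alpha_3+\alpha_4=:\tau,\qquad 1=c_h(E_1)=\alpha_1+\alpha_2+2\alpha_3+2\alpha_4.$$
Thus $\tau=C_q(\tau,\tau)\le\tau^2$, and so $\tau\in\{0,1\}$. If $\tau=0$, then $h=r_2+m$. If $\tau=1$, then $h=r_1+m$. Hence $h_1$ and $h_2$ are both circuits or both bonds. ∎

## 6. Composition algorithms

Suppose that each member of a system $D$ is given by a value oracle. We consider the cost of evaluating the composite at one set.

**Theorem 20.** *A value of $*_\infty D$ can be found by one submodular function minimization over the set of markers. For $1\le q<\infty$ and $n\ge4$, any deterministic algorithm that evaluates $*_qD$ exactly makes at least $2^n-2n-2$ oracle calls on some system whose composites have $2n$ elements.*

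**Proof.** Let $M$ be the set of markers. By (7) and induction,
$$(*_\infty D)(X)=\min_{Y\subseteq M}\Big(\sum_{h\in D}h\big((X\cup Y)\cap E(h)\big)-|Y|\Big).$$
The expression in brackets is submodular in $Y$. For rational values it can therefore be minimized in polynomial time [6].

For $q<\infty$, let $h$ be the network function of the complete graph on $n$ vertices, with all edge weights $1/(n-1)$. At each vertex attach a triangle as in Example 5. Let $X$ contain exactly one non-marker element of each triangle.

When $b=\frac12$, the derivative $\partial C_q/\partial a$ lies strictly between 0 and 1, by (11) or because $C_1=ab$. So the right side of (5) is strictly increasing in both $f_1(A)$ and $f_1(A+e)$. Gluing the triangles one at a time, we see that $(*_qD)(X)$ is strictly increasing in every value $h(Y)$.

All local submodular inequalities for $h$ are strict, and $c_h(Y)>1$ whenever $2\le|Y|\le n-2$. A small change in $h(Y)$ for any one such $Y$ therefore gives another system, with a different answer. So the algorithm must query all $2^n-2n-2$ of these sets. ∎
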